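# Why SOAP Sees the Hessian When $\beta_1<\beta_2$

Claude

*Autonomous unpublished manuscript*

## Abstract

SOAP runs Adam in the eigenbasis of Shampoo's preconditioner. It is often called a second-order method, although it only averages gradients and their products. Does it actually use curvature? We answer this question for full-batch training at small learning rates, on intervals where the gradient is a square matrix with distinct positive singular values. The answer depends on the mismatch $c=1-\ell_1/\ell_2$ between the memory lengths $\ell_r=\beta_r/(1-\beta_r)$. In the singular basis of the gradient, every limiting update has unit diagonal and off-diagonal entries in $[-c,c]$. On convex losses, SOAP selects the element of this box with the least curvature under the true Hessian, up to an explicit error. With tied memories the box is a point, and SOAP has the same first-order limit as Muon and Shampoo. For $\beta_1<\beta_2$ the limit depends on the Hessian. As the memories separate, it converges to an explicit flow that applies the inverse Hessian whenever the box constraints are inactive. No relation between gradient statistics and the Hessian is assumed.

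## 1 Introduction

Matrix preconditioners have become serious competitors to Adam (Kingma and Ba, 2015). Shampoo (Gupta et al., 2018) accumulates left and right second moments of the gradient, and Muon (Jordan et al., 2024) orthogonalizes the momentum. SOAP (Vyas et al., 2025) uses Shampoo's moments only to choose a basis, in which it takes an Adam step.

Existing accounts disagree about what this achieves. Wang et al. (2025) attribute SOAP's success on physics-informed networks to an approximation of Newton's method. Lu et al. (2025) view it as a whitening method whose idealized form is equivalent to Shampoo. Both accounts impose structure on the gradient second moment, which in general need not describe curvature at all (Kunstner et al., 2019). This leaves open whether the SOAP recursion itself extracts Hessian information.

The small-learning-rate limit gives a clean test. Away from degenerate gradients, Adam becomes sign descent in this limit, while Muon and Shampoo become spectral descent. Each velocity is a function of the current gradient alone. To our knowledge, the corresponding limit of SOAP has not been identified.

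Our starting point is an observation of Fernández-Hernández et al. (2026). Adam's update contains a lag term, equal to the difference of its two memory times multiplied by the relative rate of change of the gradient. In Adam this term shrinks with the learning rate. SOAP, however, works in a basis that nearly diagonalizes the gradient. Its off-diagonal entries consist, to leading order, of lag alone, and entrywise normalization raises them to order one. Since the gradient changes by a Hessian–vector product, the Hessian enters the limiting velocity.

This leads to three results.

- Every limiting velocity lies in a box of radius $c$ around the spectral descent direction, and minimizes curvature over that box up to an explicit error (Theorem 3.2).
- For $\beta_1\le\beta_2$, the limit is a first-order flow exactly when the memories are tied. The radius $c$ is sharp for every pair we consider (Corollary 3.4 and Proposition 4.1).
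- For separated memories, trajectories converge to a unique second-order flow. On least squares, it can reduce the curvature along the update by a factor of the order of the condition number (Theorem 3.5 and Proposition 4.2).

## 2 Related Work

Small-step limits are a standard way to expose what an adaptive method computes. Ma, Wu and E (2022) show that Adam with fixed momentum parameters approaches the sign-gradient flow while no gradient coordinate vanishes. Cattaneo et al. (2024) compute the next term by backward error analysis. It contains the Hessian and the difference of the memory lengths, but is proportional to the learning rate. Fernández-Hernández et al. (2026) isolate this effect as a magnitude lag and show that tying the memories cancels it. We take the lag mechanism from their work, which concerns Adam in fixed coordinates. Here the lag is between the momentum and a moving basis, and it survives in the limit.

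A second group of papers relates matrix optimizers to one another. Bernstein and Newhouse (2024) identify Shampoo without accumulation with spectral descent, and Eschenhagen et al. (2026) describe Shampoo as an adapted Muon update. Vyas et al. (2025) and Lu et al. (2025) prove equivalences between idealized algorithms defined through population moments. Such idealizations omit the delay of the basis behind the gradient, which is what separates SOAP from Shampoo below. Wang et al. (2025) reach a Newton interpretation by modeling the preconditioner as a curvature approximation. We derive the dependence on the Hessian from the recursion, and the Hessian need not have Kronecker structure.

The idea that fast oscillations can reveal curvature also has precedents. Cohen et al. (2025) use it to model RMSProp at the edge of stability, through a heuristic time average supported by experiments. Selecting a velocity by quadratic minimization is familiar from sliding motion and monotone flows (Filippov, 1988; Brézis, 1973). Our bound on the average Adam update, Lemma A.2(a), is a version of one by Xie and Li (2024), and we reprove it in the form needed.

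## 3 Memory Mismatch and Curvature in SOAP

We first describe a family of equally steep directions. We then define the limit of SOAP and show how the lag chooses among them. Inner products and unmarked norms are Frobenius.

### 3.1 Curvature Among Equally Steep Directions

Let $f\in C^2(\mathbb R^{n\times n})$, with $n\ge2$, and put $d=n(n-1)$. We write $\operatorname{off}(N)$ for the off-diagonal part of $N$, regarded also as a vector in $\mathbb R^d$.

Call a matrix *regular* if it has $n$ distinct positive singular values. Let $\Omega$ be the open set of $W$ for which $\nabla f(W)$ is regular. For $W\in\Omega$, take a singular value decomposition $\nabla f(W)=P\Sigma Q^\top$, with $\sigma_1>\dots>\sigma_n$, and define

$$
\mathcal B_c(W)=\{PNQ^\top:\ N_{ii}=1,\ \ |N_{ij}|\le c\ \text{ for } i\ne j\}.
$$

This box does not depend on the signs of the singular vectors. Its center $PQ^\top$ is the spectral descent direction.

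Every $U\in\mathcal B_c(W)$ gives the same first-order decrease, $\langle\nabla f(W),U\rangle=\sum_i\sigma_i$. The directions differ in their *curvature*

$$
\mathcal C_W(U)=\langle U,\nabla^2f(W)[U]\rangle .
$$

When the Hessian is positive definite, set

$$
U_c(W)=\operatorname*{arg\,min}_{U\in\mathcal B_c(W)}\mathcal C_W(U).
$$

If no off-diagonal constraint is active, optimality gives

$$
U_c(W)=\nabla^2f(W)^{-1}[PDQ^\top]\quad\text{for some diagonal }D. \tag{1}
$$

This is a Newton direction for the gradient with reweighted singular values.

### 3.2 The Small-Step Limit of SOAP

Let $G_t=\nabla f(W_t)$ for $t\ge1$. Starting from zero states, SOAP maintains

$$
\begin{aligned}
M_t&=\beta_1M_{t-1}+(1-\beta_1)G_t,\\
L_t&=\beta_2L_{t-1}+(1-\beta_2)G_tG_t^\top,\\
R_t&=\beta_2R_{t-1}+(1-\beta_2)G_t^\top G_t .
\end{aligned}
$$

Let $P_t,Q_t$ be orthogonal eigenvector matrices of $L_t,R_t$, ordered by decreasing eigenvalue. With squares, roots and quotients taken entrywise, the update is

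$$
\begin{aligned}
V_t&=\beta_2V_{t-1}+(1-\beta_2)(P_t^\top G_tQ_t)^2,\\
N_t&=\frac{P_t^\top M_tQ_t}{\sqrt{V_t}+\varepsilon},\qquad
W_{t+1}=W_t-\eta P_tN_tQ_t^\top .
\end{aligned} \tag{2}
$$

We thus study SOAP with exact eigenbases recomputed at every step. The signs of the eigenvectors do not affect the iterates.

Throughout, the momentum parameters are fixed while $\eta\to0$, and

$$
0\le\beta_1\le\beta_2<1,\qquad \beta_2\ge\tfrac34,\qquad
\varepsilon/\eta\to0,\qquad \eta^2/\varepsilon\to0. \tag{3}
$$

The upper bound on $\varepsilon$ keeps it from hiding entries of size $\eta$. The lower bound prevents division by an accidentally tiny denominator. The memory lengths and their mismatch are

$$
\ell_r=\frac{\beta_r}{1-\beta_r},\qquad c=1-\frac{\ell_1}{\ell_2}\in[0,1].
$$

Fix $W_1\in\Omega$, and let $W^\eta$ be the piecewise linear curve with $W^\eta((t-1)\eta)=W_t$. A *limit trajectory* is a curve $W:[0,T]\to\Omega$ that is a uniform limit of $W^\eta$ along a sequence $\eta\to0$. Lemma A.1 shows that the updates are bounded while the iterates stay in a compact subset of $\Omega$. Hence limit trajectories exist for some $T>0$, and all of them are Lipschitz.

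### 3.3 Off-Diagonal Lag and the Limiting Velocity

**Lag behind the basis.** Up to a second-order error, the eigenbases are the singular vectors of an averaged gradient. Define this average and the deviation from it by

$$
\bar G_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{j=1}^t\beta_2^{t-j}G_j,\qquad E_t=G_t-\bar G_t .
$$

**Proposition 3.1.** *For $t\ge2$, let $\ell_{r,t}=\beta_r+\dots+\beta_r^{t-1}$ and $c_t=1-\ell_{1,t}/\ell_{2,t}$, and put $c_1=c$. Then $c_t\in[0,1]$ and $c_t\to c$. Every gradient sequence satisfies*

$$
M_t=(1-\beta_1^t)\bar G_t+(1-\beta_1)\sum_{j=1}^t\beta_1^{t-j}c_jE_j, \tag{4}
$$

$$
(1+1/\ell_{2,t})\,E_t=E_{t-1}+G_t-G_{t-1}\qquad(t\ge2). \tag{5}
$$

Rotation removes $\bar G_t$ from the off-diagonal entries. By (4), what remains of $N_t$ there is essentially $c$ times an Adam update driven by $E_t$. By (5), $E_t$ is a filtered sum of Hessian–vector products with earlier updates. The main theorem describes the time average of this feedback loop.

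**Theorem 3.2.** *Let $W$ be a limit trajectory that is differentiable at $s\in(0,T)$. Put $U=-W'(s)$ and write $\nabla f(W(s))=P\Sigma Q^\top$.*

*(i) The velocity satisfies $U\in\mathcal B_c(W(s))$.*

*(ii) Suppose that $0\le\mathcal C_{W(s)}(PZQ^\top)\le\Lambda\|Z\|^2$ for all off-diagonal $Z$. Then*

$$
\mathcal C_{W(s)}(U)-\min_{\mathcal B_c(W(s))}\mathcal C_{W(s)}
\ \le\ d\Lambda c^2\,\frac{2\ell_1+3}{\ell_2}. \tag{6}
$$

The hypothesis in (ii) holds for every convex loss, with $\Lambda$ the largest Hessian eigenvalue. The theorem does not require the individual updates to converge. Proofs for this section are in Appendix A.

*Remark 3.3.* The error in (6) equals $d\Lambda c^2(2(1-c)+3/\ell_2)$, so it is at most $3d\Lambda c^2$. Let $b=\operatorname{off}(P^\top\nabla^2f[PQ^\top]Q)$. Testing the vertex $I-c\operatorname{sign}(b)$ shows that the box allows a curvature reduction of at least $2c\|b\|_1-d\Lambda c^2$ from its center. Thus, at a point with $b\ne0$, the guaranteed fraction of the available reduction tends to one both as $c\to0$ and as $(\ell_1+1)/\ell_2\to0$.

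**Tied memories.** If $\beta_1=\beta_2$, then $c=0$ and the box reduces to its center.

**Corollary 3.4.** *Let $\beta_1=\beta_2$. Suppose that the spectral flow $W'=-PQ^\top$ started at $W_1$ stays in $\Omega$ on $[0,T]$. Then $W^\eta$ converges to it uniformly on $[0,T]$.*

Muon with exact orthogonalization and Shampoo have this same limit whether or not the memories are tied. Their updates, the polar factor of $M_t$ and $L_t^{-1/4}M_tR_t^{-1/4}$, are continuous functions of the state near $(G,GG^\top,G^\top G)$ when $G$ is regular. Both equal $PQ^\top$ there.

**Separated memories.** When the basis has much the longer memory, a different flow emerges.

**Theorem 3.5.** *Let $f\in C^3$ have positive definite Hessian. Suppose that the solution of*

$$
Y'=-U_1(Y),\qquad Y(0)=W_1, \tag{7}
$$

*stays in $\Omega$ on $[0,T]$. There are $C,\delta_0>0$, depending only on $f,W_1,T$, such that whenever $(\ell_1+1)/\ell_2\le\delta_0$,*

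$$
\limsup_{\eta\to0}\ \sup_{s\le T}\|W^\eta(s)-Y(s)\|\le C\sqrt{\frac{\ell_1+1}{\ell_2}} .
$$

## 4 Signatures of the Mechanism on Quadratics

Two families of quadratics make these results concrete. The first shows that every mismatch leaves a trace in the limit. The second exhibits the inverse Hessian explicitly. Proofs are in Appendix B.

### 4.1 One Gradient, Different Velocities

**Proposition 4.1.** *Let $G=P\Sigma Q^\top$ be regular, let $S$ have zero diagonal and off-diagonal entries $\pm1$, and let $\delta>0$. There is a strongly convex quadratic with $\nabla f(0)=G$ such that every limit trajectory from $0$ satisfies*

$$
\limsup_{s\downarrow0}\big\|W'(s)+P(I+cS)Q^\top\big\|\le\delta,
$$

*where $s$ ranges over points of differentiability.*

Every vertex of the box can therefore be approached by changing the Hessian alone. If $\beta_1<\beta_2$, the choices $S$ and $-S$ give different velocities at the same point and the same gradient. No continuous function of the point and the gradient can then describe the limit.

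### 4.2 Least Squares

**Proposition 4.2.** *Let $f(W)=\frac12\operatorname{tr}\big((W-W_\star)^\top A(W-W_\star)\big)$ with $A\succ0$, and let $\nabla f(W_1)=P\Sigma Q^\top$ be regular. Put $\Gamma=P^\top A^{-1}P$ and $D=\operatorname{diag}(1/\Gamma_{jj})$. If $|\Gamma_{ij}|\le\Gamma_{jj}$ for all $i,j$, then the flow (7) is*

$$
Y(s)=W_1-sA^{-1}PDQ^\top
$$

*for as long as the numbers $\sigma_j-s/\Gamma_{jj}$ stay positive and distinct. The curvature along this direction is $\sum_j1/\Gamma_{jj}$. Along the spectral direction it is $\operatorname{tr}A$.*

The hypothesis holds whenever $\Gamma$ has constant diagonal, which for any $A$ is the case for a suitable $P$. The two curvatures are then $n$ times the harmonic mean and $n$ times the arithmetic mean of the eigenvalues of $A$. If half of these equal $1$ and half equal $\kappa$, the ratio is $(1+\kappa)^2/(4\kappa)$.

In the constant-diagonal case, the straight segment lasts until the loss has fallen to the fraction $\sum_j(\sigma_j-\sigma_n)^2/\sum_j\sigma_j^2$ of its initial value. For nearly equal $\sigma_j$, the flow therefore stays close to Newton's line almost all the way to the minimizer.

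## 5 Conclusions

SOAP's basis trails the gradient, and its entrywise normalization turns that delay into a leading-order response to curvature. The memory mismatch sets the size of the response. Tied memories give spectral descent. Separated memories give the least curved direction in a box of equally steep ones, which is a reweighted Newton direction when the constraints are inactive.

These are statements about full-batch limit trajectories on regular intervals. They do not give an iteration complexity. For intermediate mismatch, we prove the sharp box constraint and the estimate (6), but not uniqueness of the limit.

## Future Work

When singular values collide or several vanish, the eigenbases can rotate by a constant angle within one memory window. The same can happen for rectangular layers. These cases need a different reduction.

Practical implementations also refresh the basis only periodically and approximately. This adds a delay of its own, so the exact cancellation at $\beta_1=\beta_2$ should not be assumed for them.

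Finally, we do not know whether the curvature gap in (6) tends to zero as both memories grow with a fixed ratio.

## A Technical Details for the SOAP Limit

### A.1 The Lag Identity

*Proof of Proposition 3.1.* The claims about $c_t$ follow from $\beta_1\le\beta_2$ and $\ell_{r,t}\to\ell_r$. For $t\ge2$, the definition of $\bar G_t$ gives

$$
(1-\beta_2^t)\bar G_t=(\beta_2-\beta_2^t)\bar G_{t-1}+(1-\beta_2)G_t .
$$

Equivalently, $E_t=\ell_{2,t}(\bar G_t-\bar G_{t-1})$. Substituting this into $E_t-E_{t-1}=G_t-G_{t-1}-(\bar G_t-\bar G_{t-1})$ proves (5).

Let $F_t=M_t-(1-\beta_1^t)\bar G_t$. Then $F_1=E_1=0$, and

$$
\begin{aligned}
F_t&=\beta_1F_{t-1}+(1-\beta_1)E_t-(\beta_1-\beta_1^t)(\bar G_t-\bar G_{t-1})\\
&=\beta_1F_{t-1}+(1-\beta_1)c_tE_t .
\end{aligned}
$$

Unrolling gives (4). ∎

### A.2 Reduction to Adam on the Off-Diagonal Entries

Put $\hat\varepsilon=\varepsilon/\eta$ and $x_t=\eta^{-1}\operatorname{off}(P_t^\top G_tQ_t)$. With $m_0=v_0=0$, define entrywise

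$$
m_t=\beta_1m_{t-1}+(1-\beta_1)x_t,\quad
v_t=\beta_2v_{t-1}+(1-\beta_2)x_t^2,\quad
a_t=\frac{m_t}{\sqrt{v_t}+\hat\varepsilon}. \tag{8}
$$

Let $H_t[N]=P_t^\top\nabla^2f(W_t)[P_tNQ_t^\top]Q_t$ be the Hessian in the current basis.

**Lemma A.1.** *Let $\mathcal K\subset\Omega$ be compact. For small $\eta$, the eigenvector signs can be chosen so that the following hold whenever $W_1,\dots,W_t\in\mathcal K$.*

*(a) $N_t$, $x_t$ and $a_t$ are $O(1)$. The pair $(P_t,Q_t)$ changes by $O(\eta)$ per step and is within $O(\eta)$ of the factors of a singular value decomposition of $G_t$.*

*(b) $N_t=I+ca_t+o(1)$.*

*(c) $x_t=\beta_2\big(x_{t-1}-\operatorname{off}H_{t-1}[N_{t-1}]\big)+o(1)$.*

*Constants depend only on $f,\mathcal K,\beta_1,\beta_2$. Each $o(1)$ is bounded by a function of $\eta$ that vanishes as $\eta\to0$, plus a function of $t$ that vanishes as $t\to\infty$.*

*Proof.* Set

$$
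k_i=\frac{(1-\beta_1)^2\beta_1^{2i}}{(1-\beta_2)\beta_2^i},\qquad K^2=\sum_{i\ge0}k_i .
$$

The sum is finite because $\beta_1^2<\beta_2$. For scalars $\theta_j,y_j$, Cauchy–Schwarz gives

$$
\Big|(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}\theta_jy_j\Big|^2
\le\Big(\sum_{j\le t}k_{t-j}\theta_j^2\Big)(1-\beta_2)\sum_{j\le t}\beta_2^{t-j}y_j^2 . \tag{9}
$$

In particular, the entries of $a_t$ are at most $K$ in absolute value. We show by induction that those of $N_t$ are at most $K+1$. Assume this for all earlier steps. Since $\nabla f$ is Lipschitz on $\mathcal K$,

$$
\|G_i-G_j\|=O(\eta|i-j|)\qquad(i,j\le t). \tag{10}
$$

No constant below depends on $t$.

*Step 1: the bases.* Fix $j\le t$. The weights $p_i$ defining $\bar G_j$ sum to one and satisfy $p_i\le\beta_2^{j-i}$. By (10), $E_j=O(\eta)$ and

$$
\frac{L_j}{1-\beta_2^j}=\bar G_j\bar G_j^\top+\sum_{i\le j}p_i(G_i-\bar G_j)(G_i-\bar G_j)^\top
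=\bar G_j\bar G_j^\top+O(\eta^2).
$$

The analogous formula holds for $R_j$. For small $\eta$, all the $\bar G_j$ lie in a fixed compact set of regular matrices.

Eigenvectors of simple eigenvalues are locally smooth functions of a symmetric matrix. Hence, after a choice of signs, $(P_j,Q_j)$ is within $O(\eta^2)$ of the factors of a singular value decomposition of $\bar G_j$. In particular,

$$
\operatorname{off}(P_j^\top\bar G_jQ_j)=O(\eta^2). \tag{11}
$$

Since $\bar G_j-\bar G_{j-1}=O(\eta)$, the signs can be chosen successively so that the bases change by $O(\eta)$ per step. By (11),

$$
x_j=\eta^{-1}\operatorname{off}(P_j^\top E_jQ_j)+O(\eta)=O(1). \tag{12}
$$

*Step 2: off-diagonal entries.* Rotate (4) by $P_t,Q_t$ and apply (11). In the $j$th summand, replace $(P_t,Q_t)$ by $(P_j,Q_j)$. This changes the rotated $E_j$ by $O(\eta^2(t-j))$, which is summable against $\beta_1^{t-j}$. Since $\operatorname{off}V_t=\eta^2v_t$, (12) yields

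$$
\operatorname{off}N_t=\frac{(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}c_jx_j}{\sqrt{v_t}+\hat\varepsilon}+O(\eta^2/\varepsilon). \tag{13}
$$

By (9), each entry of the fraction is at most $K$ in absolute value. Each differs from the corresponding entry of $ca_t$ by at most $\big(\sum_{j\le t}k_{t-j}(c_j-c)^2\big)^{1/2}$, which tends to zero as $t\to\infty$.

*Step 3: diagonal entries.* Step 1 gives $(P_j^\top G_jQ_j)_{ii}=\sigma_i(G_j)+O(\eta)$. Together with (10), this implies

$$
(P_t^\top M_tQ_t)_{ii}=(1-\beta_1^t)\sigma_i(G_t)+O(\eta),\qquad
(V_t)_{ii}=(1-\beta_2^t)\sigma_i(G_t)^2+O(\eta).
$$

The singular values are bounded away from zero on $\mathcal K$, so

$$
(N_t)_{ii}=\frac{1-\beta_1^t}{\sqrt{1-\beta_2^t}}+O(\eta).
$$

The fraction is at most $K$ by (9), and it tends to one. With (13) and (3), this closes the induction for small $\eta$ and proves (a) and (b).

*Step 4: the feedback.* Uniform continuity of the Hessian gives

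$$
G_t-G_{t-1}=-\eta\,\nabla^2f(W_{t-1})[P_{t-1}N_{t-1}Q_{t-1}^\top]+o(\eta).
$$

Insert this in (5) and rotate by $P_t,Q_t$. On the right-hand side, switching to $P_{t-1},Q_{t-1}$ costs $O(\eta^2)$. Take off-diagonal parts, divide by $\eta$, and use (12) and $1+1/\ell_{2,t}\to1/\beta_2$. This proves (c). ∎

### A.3 Time Averages of a Scalar Adam Update

Write $\operatorname{Av}$ for the average over a window of $J$ consecutive steps $t\ge2$, and $\operatorname{rms}(y)=(\operatorname{Av}y_t^2)^{1/2}$. Put $\Delta x_t=x_t-x_{t-1}$.

**Lemma A.2.** *Consider a family of scalar sequences obeying (8), with $|x_t|$ uniformly bounded from $t=1$ to the end of the window. If $\hat\varepsilon\to0$ and $J/\log(1/\hat\varepsilon)\to\infty$, then*

*(a) $\operatorname{Av}a_t^2\le1+o(1)$;*

*(b) $\operatorname{Av}x_ta_t\ge\operatorname{Av}|x_t|-(\ell_1+1)\operatorname{rms}(\Delta x)-o(1)$.*

*Proof.* *Step 1: the mean square.* Let $\nu_t=v_t+\hat\varepsilon^2$ and $\bar\nu_t=\beta_1\bar\nu_{t-1}+(1-\beta_1)\nu_t$, with $\bar\nu_0=\hat\varepsilon^2$. Put $\gamma=(\beta_2-\beta_1)/(1-\beta_2)\ge0$. Cauchy–Schwarz and the identity $(1-\beta_2)x_j^2=v_j-\beta_2v_{j-1}$ give

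$$
m_t^2\le(1-\beta_1)\sum_{j\le t}\beta_1^{t-j}x_j^2=v_t+\gamma(\nu_t-\bar\nu_{t-1}).
$$

Divide by $\nu_t$. Using $1-1/u\le\log u$ and then concavity of the logarithm, we get

$$
a_t^2\le1+\gamma\log\frac{\nu_t}{\bar\nu_{t-1}}
\le1+(\ell_2-\ell_1)\log\frac{\bar\nu_t}{\bar\nu_{t-1}} .
$$

The last term is a discrete magnitude lag. Its sum over the window telescopes to $O(\log(1/\hat\varepsilon))$, which proves (a). Writing $\rho_t=\sqrt{v_t}$, the same argument with $\beta_1=0$ gives

$$
\operatorname{rms}\big(x/(\rho+\hat\varepsilon)\big)\le1+o(1). \tag{14}
$$

*Step 2: a pointwise inequality.* We claim that

$$
\frac{x_t^2}{\rho_t}\ge|x_t|+\ell_2(\rho_t-\rho_{t-1})-|\Delta x_t|, \tag{15}
$$

with $0/0=0$. If $\rho_t=0$, all terms vanish. Otherwise let $y=|x_t|/\rho_t$ and $q=\rho_{t-1}/\rho_t$. The recursion for $v_t$ reads $y^2-1=\ell_2(1-q^2)$. Hence

$$
\phi:=y^2-y-\ell_2(1-q)=\frac{(y-1)(yq-1)}{1+q},\qquad
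y^2q^2-1=(y^2-1)\Big(1-\frac{y^2}{\ell_2}\Big).
$$

If $y^2\le\ell_2$, these identities give $\phi\ge0$, and (15) follows.

Suppose that $y^2>\ell_2$. Since $\ell_2\ge3$ by (3), we have $y^2>3$, $q<1$ and $yq<1$. Therefore

$$
|x_{t-1}|\le\sqrt{\ell_2+1}\,\rho_{t-1}\le(y+1)q\rho_t\le(1+q)\rho_t .
$$

Consequently,

$$
-\phi=y-1-\frac{q(y^2-1)}{1+q}\le y-1-q\le\frac{|\Delta x_t|}{\rho_t},
$$

which is (15).

*Step 3: averaging.* Since $x_t^2\le(\ell_2+1)\rho_t^2$, adding $\hat\varepsilon$ to the denominator in (15) costs at most $(\ell_2+1)\hat\varepsilon$. The differences of $\rho_t$ telescope, so

$$
\operatorname{Av}\frac{x_t^2}{\rho_t+\hat\varepsilon}\ge\operatorname{Av}|x_t|-\operatorname{rms}(\Delta x)-o(1). \tag{16}
$$

Also, $x_t-m_t=\beta_1\Delta x_t+\beta_1(x_{t-1}-m_{t-1})$. Shifting the window by one step changes the root mean square of a bounded sequence by $o(1)$. Minkowski's inequality thus gives

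$$
\operatorname{rms}(x-m)\le\ell_1\operatorname{rms}(\Delta x)+o(1).
$$

Finally,

$$
x_ta_t=\frac{x_t^2}{\rho_t+\hat\varepsilon}-\frac{x_t}{\rho_t+\hat\varepsilon}\,(x_t-m_t).
$$

Apply (16) to the first term, and Cauchy–Schwarz with (14) to the second. This proves (b). ∎

### A.4 The Limiting Velocity

*Proof of Theorem 3.2.* Limits are taken along the sequence $\eta\to0$ that defines $W$. For small $\eta$ the iterates stay in a compact subset of $\Omega$, so Lemma A.1 applies.

*Step 1: a window with frozen coefficients.* Let

$$
h=\max\Big\{\sqrt\eta,\ \sup_{[0,T]}\|W^\eta-W\|^{1/2}\Big\},
$$

and average over the steps with $s\le(t-1)\eta<s+h$. Then $h\to0$ and $J\ge\eta^{-1/2}-1$. Eventually $\hat\varepsilon\ge\eta$, so Lemma A.2 applies to each coordinate.

The bases vary by $O(h)$ over the window. After passing to a subsequence, they converge uniformly on it to singular vector matrices $P,Q$ of $\nabla f(W(s))$. Hence $H_t$ converges uniformly to the operator

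$$
H[N]=P^\top\nabla^2f(W(s))[PNQ^\top]Q .
$$

The choice of $h$ ensures that $(W^\eta(s+h)-W^\eta(s))/h\to-U$. Therefore $\operatorname{Av}N_t\to P^\top UQ$.

Put $z_t=ca_t$. By Lemma A.1(b), $P^\top UQ=I+\bar z$, where $\bar z=\lim\operatorname{Av}z_t$ is off-diagonal. Lemma A.2(a) gives $\|\bar z\|_\infty\le c$, with the norm taken entrywise. This proves (i).

For $\zeta_t=z_t-\bar z$, the same lemma gives

$$
\operatorname{Av}\|\zeta_t\|^2\le c^2d+o(1). \tag{17}
$$

*Step 2: the linear response.* Let $b=\operatorname{off}H[I]$, and let $Bz=\operatorname{off}H[z]$ for off-diagonal $z$. Under the hypothesis of (ii), $B$ is symmetric with eigenvalues in $[0,\Lambda]$. Lemma A.1 gives, uniformly on the window,

$$
x_{t+1}=\beta_2(x_t-b-Bz_t)+o(1).
$$

Since $x_t$ is bounded, averaging yields

$$
\operatorname{Av}x_t\to\bar x:=-\ell_2(b+B\bar z). \tag{18}
$$

Define $w_{t+1}=\beta_2(w_t-\zeta_t)$, with $w=0$ at the start of the window. This sequence is bounded. The difference $\xi_t=x_t-\bar x-Bw_t$ satisfies $\xi_{t+1}=\beta_2\xi_t+o(1)$, so $\operatorname{Av}\|\xi_t\|^2\to0$.

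*Step 3: an upper bound for $\operatorname{Av}\langle x_t,z_t\rangle$.* The recursion for $w_t$ gives

$$
2\langle Bw_t,\zeta_t\rangle=\langle\zeta_t,B\zeta_t\rangle+\langle w_t,Bw_t\rangle-\beta_2^{-2}\langle w_{t+1},Bw_{t+1}\rangle .
$$

Since $B\succeq0$ and $\beta_2<1$, the last two terms together average to at most $o(1)$. By (17),

$$
\operatorname{Av}\langle x_t,z_t\rangle
=\langle\bar x,\bar z\rangle+\operatorname{Av}\langle Bw_t,\zeta_t\rangle+o(1)
\le\langle\bar x,\bar z\rangle+\tfrac12d\Lambda c^2+o(1). \tag{19}
$$

*Step 4: a lower bound.* The same recursion reads $-\zeta_t=(w_{t+1}-w_t)+w_{t+1}/\ell_2$. Expanding the square gives

$$
\|\zeta_t\|^2\ge\|w_{t+1}-w_t\|^2+\frac{\|w_{t+1}\|^2-\|w_t\|^2}{\ell_2}.
$$

With (17) and Step 2, this implies $\operatorname{Av}\|\Delta x_t\|^2\le\Lambda^2c^2d+o(1)$. By Cauchy–Schwarz, the sum of $\operatorname{rms}(\Delta x)$ over the $d$ coordinates is at most $d\Lambda c+o(1)$. Summing Lemma A.2(b) over coordinates and multiplying by $c$, we obtain

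$$
\operatorname{Av}\langle x_t,z_t\rangle\ge c\|\bar x\|_1-(\ell_1+1)d\Lambda c^2-o(1). \tag{20}
$$

*Step 5: optimality.* Together, (19) and (20) give

$$
c\|\bar x\|_1-\langle\bar x,\bar z\rangle\le\big(\ell_1+\tfrac32\big)d\Lambda c^2 .
$$

The function $\psi(z)=\langle I+z,H[I+z]\rangle$ is convex on off-diagonal matrices. By (18), $\nabla\psi(\bar z)=-2\bar x/\ell_2$. For every $z$ with $\|z\|_\infty\le c$, it follows that

$$
\psi(\bar z)-\psi(z)\le\frac2{\ell_2}\langle\bar x,z-\bar z\rangle
\le d\Lambda c^2\,\frac{2\ell_1+3}{\ell_2}.
$$

This is (6). ∎

### A.5 From Velocities to Trajectories

*Proof of Theorem 3.5.* Choose $r>0$ so that the closed $r$-neighborhood $\mathcal K$ of $Y([0,T])$ lies in $\Omega$. Let $\mu>0$ bound the Hessian from below on $\mathcal K$, and put $\delta=(\ell_1+1)/\ell_2$. The constants $C_i$ below depend only on $f$, $\mathcal K$ and $T$.

*Step 1: regularity of the field.* Locally in $\Omega$, the singular vectors and the rotated Hessian $H$ are Lipschitz functions of $W$. Let $z,z'$ minimize $\psi$ over the unit box for two operators $H,H'$. Adding their variational inequalities gives

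$$
\lambda_{\min}(H)\|z-z'\|\le\|(H-H')[I+z']\| .
$$

Hence $U_1$ is locally Lipschitz on $\Omega$. In particular, it is Lipschitz on $\mathcal K$, and (7) has a unique solution.

*Step 2: the velocity error.* Multiplying the off-diagonal coordinates of $U_1(W)$ by $c$ gives an element of $\mathcal B_c(W)$. Since $1-c\le\delta$,

$$
\min_{\mathcal B_c(W)}\mathcal C_W\le\mathcal C_W(U_1(W))+C_1\delta\qquad(W\in\mathcal K).
$$

Consider a limit trajectory in $\mathcal K$. At almost every time, $U=-W'$ lies in $\mathcal B_c(W)\subset\mathcal B_1(W)$. Strong convexity and (6) give

$$
\mu\|U-U_1(W)\|^2\le\mathcal C_W(U)-\mathcal C_W(U_1(W))\le C_2\delta .
$$

By Grönwall's inequality, $\|W(s)-Y(s)\|\le C_3\sqrt\delta$ for every $s\le T$ in its domain.

*Step 3: no early exit.* Choose $\delta_0$ with $C_3\sqrt{\delta_0}<r$. Let $T_\eta$ be the first time at which $\|W^\eta-Y\|=r$, or $T$ if there is none. By Lemma A.1(a), the curves stopped at $T_\eta$ are uniformly Lipschitz as $\eta\to0$. Every sequence $\eta\to0$ therefore has a subsequence along which they converge uniformly and $T_\eta\to T'>0$.

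On each $[0,T'']$ with $T''<T'$, the limit is a limit trajectory in $\mathcal K$. By Step 2 and continuity, its distance from $Y$ is at most $C_3\sqrt\delta<r$ on $[0,T']$. Hence $T_\eta=T$ eventually along the subsequence. As the original sequence was arbitrary, the theorem follows. ∎

*Proof of Corollary 3.4.* The field $W\mapsto PQ^\top$ is locally Lipschitz on $\Omega$. By Theorem 3.2(i) with $c=0$, every limit trajectory solves the spectral flow. Step 3 above then applies with zero error. ∎

## B Details for the Quadratic Examples

*Proof of Proposition 4.1.* For $k>d$, take

$$
f(W)=\langle G,W\rangle+\tfrac12\|W\|^2+\tfrac12\big\langle P(kI-S)Q^\top,W\big\rangle^2 .
$$

At $W=0$, the curvature of $P(I+z)Q^\top$ is

$$
\psi(z)=n+\|z\|^2+(kn-\langle S,z\rangle)^2 .
$$

The best constant in Theorem 3.2(ii) at this point is $\Lambda=1+d$, independently of $k$.

The box, the curvature and the best constant $\Lambda$ vary continuously with $W\in\Omega$. Thus every accumulation point of $-W'(s)$ as $s\downarrow0$ has the form $P(I+z)Q^\top$, with $\|z\|_\infty\le c$ and

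$$
\psi(z)-\psi(cS)\le3d(1+d)c^2 .
$$

On the box, $cd-\langle S,z\rangle=\|z-cS\|_1$. Therefore

$$
\psi(z)-\psi(cS)\ge-c^2d+2(kn-cd)\|z-cS\|_1 .
$$

For large $k$, the two inequalities force $\|z-cS\|\le\delta$. ∎

*Proof of Proposition 4.2.* In the basis $P,Q$, the Hessian is $H[N]=\Gamma^{-1}N$. The matrix $N=\Gamma D$ has unit diagonal and, by hypothesis, off-diagonal entries in $[-1,1]$. Since $H[N]=D$ is diagonal, $N$ minimizes the curvature among all matrices with unit diagonal. Hence

$$
U_1(W_1)=P\Gamma DQ^\top=A^{-1}PDQ^\top .
$$

Along the stated line, the gradient is $P(\Sigma-sD)Q^\top$. Its singular vectors are constant while the diagonal entries stay positive and distinct. So $U_1$ is constant there, and the line solves (7).

The two curvatures are $\operatorname{tr}(D\Gamma D)=\sum_j1/\Gamma_{jj}$ and $\operatorname{tr}\Gamma^{-1}=\operatorname{tr}A$. Finally,

$$
f(Y(s))=\tfrac12\sum_j\Gamma_{jj}\,(\sigma_j-s/\Gamma_{jj})^2,
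$$

which gives the loss fraction stated after the proposition when the diagonal of $\Gamma$ is constant. ∎
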